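# Recovering the Return Distribution from CVaR-Optimal Portfolios when Stock Returns are a Mixture of Normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of an investor's model can be recovered from portfolios that minimize the Conditional Value-at-Risk (CVaR) at a single, unknown level. Under a normal distribution, no amount of such data separates the level from the scale of the covariance matrix. We show that under a mixture of normals, inverse optimization recovers the level and all regime parameters, up to a common additive constant in the returns, if and only if the mixture is not elliptical. We then prove that almost every mixture is determined by an arbitrarily short arc of its mean-CVaR efficient frontier. Finally, we find the number of optimal portfolios needed for recovery up to an additive constant of seven. With $n$ assets and $m$ regimes, it is about $mn/2$.

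## 1 Introduction

The Black-Litterman (BL) approach starts by running portfolio optimization backwards: it treats an observed portfolio as optimal and solves for the expected returns that explain it (Black & Litterman, 1992; Bertsimas, Gupta, & Paschalidis, 2012). Kocuk and Cornuéjols (2017) extend this idea to CVaR minimization under a mixture of normals. They list the regime means, covariances and probabilities as the unknowns of the inverse problem. Because the exact optimality conditions are highly nonlinear, they then replace the CVaR by a conic approximation, take the covariances and probabilities from historical data, and adjust only the means.

We ask what the *exact* inverse problem determines. Do optimal portfolios reveal the probability that an investor assigns to a crash, the covariances expected during a crash, and the CVaR level in use? There are reasons for doubt. The CVaR compresses a distribution into one number, and recovery already fails for a single normal distribution. It turns out that the nonlinearity of the mixture model is what makes recovery possible.

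The forward problem under a normal mixture is studied by Buckley, Saunders, and Seco (2008) and Hu, Li, Zhu, and Zhang (2026). On the inverse side, Grechuk, Palczewski, and Palczewski (2018) examine the uniqueness of implied means when the centered distribution is known, and Li (2021) infers a risk function from observed decisions. Kübler and Polemarchakis (2017) are closest in spirit. They identify both beliefs and risk attitudes from local asset demand, but for expected utility maximizers.

Classical identification results for distributions use richer data than ours. Normal mixtures are identifiable from their densities (Yakowitz & Spragins, 1968), and the CVaRs of all linear portfolios at *all* levels determine a distribution (Koshevoy & Mosler, 1997). Fraiman, Moreno, and Ransford (2024) show that a normal mixture is determined by the *entire laws* of about $mn^2$ projections. We have found no earlier result that recovers a mixture from one CVaR level or from an efficient frontier.

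We make three contributions:

1. The optimal portfolios in any small open set determine the CVaR level, the number of regimes and all their parameters, up to a common additive constant in the returns. The only exceptions are the elliptical mixtures (Proposition 4).

2. For almost every model with $m\ge2$ regimes, any arc of the efficient frontier determines the model among those with at most $m$ regimes (Proposition 5).

3. Let $p=m\binom{n+2}{2}-1$ be the number of parameters. For almost every model with $m\ge2$ regimes, fewer than $p/(n-1)$ optimal portfolios are not enough, while $p/(n-1)+7$ generic ones are (Proposition 8).

Section 2 sets up the inverse problem, and Section 3 develops the tool that separates the regimes. Section 4 proves the first two results and Section 5 proves the third. Section 6 discusses their limits.

## 2 The Inverse CVaR Minimization Problem

Throughout, $n\ge2$ and $e$ is the vector of ones. We let $A=\{x\in\mathbb R^n: e^Tx=1\}$ and $\Delta_n=\{x\in A:x\ge0\}$, and write $\nabla_A$ for the gradient projected onto $e^\perp$. We often use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

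**Definition 1.** A *model* $\vartheta$ with $m$ regimes consists of a level $\alpha\in(0,1/2)$ and a return vector $r\sim\sum_{i=1}^m\rho_i\,\mathrm N(\mu^i,\Sigma^i)$, where $\rho_i>0$, $\Sigma^i\succ0$ and the pairs $(\mu^i,\Sigma^i)$ are distinct. The order of the regimes is ignored. The model is *elliptical* if all the $\mu^i$ are equal and all the $\Sigma^i$ are proportional.

**Definition 2.** Two models are *equivalent* if one is obtained from the other by adding the same vector $\lambda e$ to every $\mu^i$.

Equivalent models have the same optimal portfolios. Quantities belonging to a second model $\tilde\vartheta$ will carry a tilde.

### 2.1 Optimality Conditions

For $x\ne0$, let $q(x)$ be the $\alpha$-quantile of $r^Tx$, and let $F(x)=\mathrm{CVaR}_\alpha(r^Tx)=-\mathrm E[r^Tx\mid r^Tx\le q(x)]$. We write
$$\nu_i={\mu^i}^Tx,\quad \sigma_i=\sqrt{x^T\Sigma^ix},\quad t_i=\frac{q-\nu_i}{\sigma_i},\quad \phi_i=\phi(t_i),\quad \Phi_i=\Phi(t_i),\quad a_i=\frac{\rho_i\phi_i}{\sigma_i},$$
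where $\phi$ and $\Phi$ are the standard normal pdf and cdf. Then
$$\sum_i\rho_i\Phi_i=\alpha,\qquad \alpha F=\sum_i\rho_i(\sigma_i\phi_i-\nu_i\Phi_i).\tag{1}$$
By the implicit function theorem, all these functions are analytic on the connected set $\mathbb R^n\setminus\{0\}$. The function $F$ is positively homogeneous of degree one, and each $t_i$ of degree zero.

With $\beta_i=\rho_i/\alpha$, the formula of Rockafellar and Uryasev (2002) reads
$$F=\min_{c\in\mathbb R}\Big\{-c+\sum_i\beta_i\Big[\sigma_i\,\phi\Big(\frac{c-\nu_i}{\sigma_i}\Big)+(c-\nu_i)\,\Phi\Big(\frac{c-\nu_i}{\sigma_i}\Big)\Big]\Big\},\tag{2}$$
with minimizer $c=q$. Differentiating, and using $\sum_i\rho_i\phi_i\nabla t_i=0$, we obtain
$$\alpha\nabla F=\sum_ia_i\Sigma^ix-\sum_i\rho_i\Phi_i\mu^i,\qquad \alpha\nabla^2F=\sum_i\rho_i\phi_i\big(\nabla^2\sigma_i+\sigma_i\nabla t_i\nabla t_i^T\big).\tag{3}$$
The matrix $\nabla^2\sigma_i$ is positive semidefinite with kernel $\mathbb Rx$. Hence $\nabla^2F(x)$ is positive definite on $e^\perp$ for every $x\in A$.

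**Definition 3.** An *observation* is a pair $(\pi,x)$ such that $x>0$ and $x$ minimizes $\mathrm{CVaR}_\alpha((r+\pi)^Tx)=F(x)-\pi^Tx$ over $\Delta_n$.

The known shift $\pi$ may represent a view, a fee or a dividend. An observation says exactly that $\nabla F(x)=\pi+\lambda e$ for some $\lambda$, so it reveals $\nabla_AF(x)$. For $\pi=0$, this is the exact counterpart of the market equilibrium equation of Kocuk and Cornuéjols, who also assume $x>0$.

### 2.2 Normal and Elliptical Distributions

In an elliptical model, the $t_i$ are constant and $F(x)=-\mu^Tx+\sqrt{x^TSx}$ for some $S\succ0$. This is also the CVaR, at any level we like, of a normal distribution with a suitably scaled covariance matrix. Thus, neither $\alpha$ nor $m$ can be recovered.

The efficient frontier reveals even less. Its positive portfolios lie in the span of $S^{-1}e$ and $S^{-1}\mu$. They stay efficient, with the same risk, if we add to $S$ any positive semidefinite matrix that annihilates this span.

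We note that the approximation of Kocuk and Cornuéjols has the form $\sum_i(-\nu_i+z_i\sigma_i)$ with constants $z_i$. It depends only on $\sum_i\mu^i$ and the matrices $z_i^2\Sigma^i$, so it does not permit recovery either.

## 3 Separating the Regimes

We now show that the contributions of different regimes to (1) cannot cancel along a curve. Proposition 1 is a statement of Ax-Schanuel type, and its method is not new. The invariant forms are due to Ax (1971), and our use of their exterior derivatives follows Blázquez-Sanz, Casale, Freitag, and Nagloo (2021). Améndola and Rodriguez (2026) apply Ax's theorem to the modes of a normal mixture.

### 3.1 Review of Differentials

Let $M$ be the field of meromorphic germs in one variable $z$ at a fixed point, and let $K=\mathbb C(z)$. Let $\mathrm d:M\to\Omega$ be the universal $K$-linear derivation, so that $\Omega$ is the $M$-vector space of Kähler differentials. The map $\mathrm d$ differs from the ordinary derivative $u\mapsto u'$; for instance, $\mathrm dz=0$. We use the following standard facts (Ax, 1971; Rosenlicht, 1976).

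- **(D1)** The forms $\mathrm du_1,\dots,\mathrm du_k$ are linearly independent over $M$ if and only if $u_1,\dots,u_k$ are algebraically independent over $K$.
- **(D2)** There are additive maps on $\Omega$ given by $L(f\,\mathrm dg)=f'\,\mathrm dg+f\,\mathrm d(g')$ and $\mathrm d(f\,\mathrm dg)=\mathrm df\wedge\mathrm dg$.
- **(D3)** If the numbers $c_j\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum_jc_j\,\mathrm du_j/u_j+\mathrm dv=0$, then $v$ and all the $u_j$ are algebraic over $K$.
- **(D4)** Forms in $\ker L$ that are linearly dependent over $M$ are linearly dependent over $\mathbb C$. This follows by applying $L$ to a shortest relation having one coefficient equal to 1.

For a holomorphic germ $t_i$, with $\phi_i=\phi(t_i)$ and $\Phi_i=\Phi(t_i)$, we define
$$\omega_i=\frac{\mathrm d\phi_i}{\phi_i}+t_i\,\mathrm dt_i,\qquad \eta_i=\mathrm d\Phi_i-\phi_i\,\mathrm dt_i.$$
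Both forms vanish if $t_i$ is constant. Replacing $t_i$ by $-t_i$ leaves $\omega_i$ and $t_i\eta_i$ unchanged.

**Proposition 1.** *Let $t_1,\dots,t_k$ be nonconstant holomorphic germs with distinct squares.*

*(a) The forms $\eta_i$ are linearly independent over $M$ modulo the span of the $\omega_i$.*

*(b) If no nontrivial integer combination of the $t_i^2$ is constant, then all $2k$ forms $\omega_i,\eta_i$ are linearly independent over $M$.*

*Proof.* Let $\xi_i=\eta_i-\Phi_i\omega_i$. From $\phi_i'=-t_it_i'\phi_i$ and $\Phi_i'=t_i'\phi_i$, we get $L\omega_i=0$ and $L\eta_i=\Phi_i'\omega_i$. Hence $L\xi_i=0$. We also have
$$\mathrm d\omega_i=0,\qquad \mathrm d\xi_i=-\phi_i\,\omega_i\wedge\mathrm dt_i-\mathrm d\Phi_i\wedge\omega_i=\omega_i\wedge\xi_i.$$

*Step 1: Relations among the $\omega_i$.* Suppose $\sum_i\gamma_i\omega_i=0$ with $\gamma\in\mathbb C^k$. Write $\gamma_i=\sum_jn_{ij}c_j$, where the $n_{ij}$ are integers and the $c_j$ are linearly independent over $\mathbb Q$. By (D3), $u_j=\prod_i\phi_i^{n_{ij}}$ and $v=\sum_i\gamma_it_i^2/2$ are algebraic functions. They satisfy $\sum_jc_ju_j'/u_j+v'=0$. Taking residues on their compact Riemann surface gives $\sum_jc_j\operatorname{ord}(u_j)=0$ at every point. So each $u_j$ is constant, and so is each $\sum_in_{ij}t_i^2$.

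It follows that $\omega_i\neq0$, and that $\omega_i=\omega_j$ only if $t_i^2-t_j^2$ is constant. Together with (D4), this step also reduces (b) to (a).

*Step 2: Reduction to a single $\omega$.* Let $H$ be the complex span of the $\omega_i$, and let $B=\{b\in\mathbb C^k:\sum_ib_i\xi_i\in H\}$. By (D4), it suffices to show that $B=0$. For $b\in B$, exterior differentiation gives
$$\sum_ib_i\,\omega_i\wedge\xi_i=0.\tag{4}$$
By (D4), there is an $M$-linear functional $X$ on $\Omega$ that takes complex values on all the $\omega_i,\xi_i$ and distinct values on distinct forms $\omega_i$. Contracting (4) with $X$ gives $\sum_ib_iX(\omega_i)\xi_i\in H$. Thus, $B$ is invariant under the diagonal matrix with entries $X(\omega_i)$.

If $B\ne0$, it contains an eigenvector $b$ of this matrix, say with $b_1\ne0$. On the support of $b$ we have $\omega_i=\omega_1$. By (4) and (D4), $\sum_ib_i\xi_i=c\,\omega_1$ for some $c\in\mathbb C$.

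*Step 3: A differential equation.* Let $t=t_1$. On the support of $b$, we have $t_i^2=t^2+h_i$ with constants $h_i$, which are nonzero for $i\neq1$. Hence $\hat b_i=b_i\phi_i/\phi_1$ is constant. With $R=(c+\sum_ib_i\Phi_i)/\phi_1$, the last relation becomes
$$\mathrm dR=W\,\mathrm dt,\qquad\text{where } W=tR+\sum_i\hat b_i\,t/t_i.$$
Ordinary differentiation also gives $R'=Wt'$.

Put $K_0=K$ if $\mathrm dt\ne0$, and $K_0=\mathbb C$ if $\mathrm dt=0$. In the second case $\mathrm dR=0$, so $R$ and the nonconstant $t$ are algebraic functions of $z$. In both cases, $t$ is transcendental over $K_0$, $R$ is algebraic over $K_0(t)$, and $\partial R/\partial t=W$.

We take the normalized trace down to $K_0(t)$, which commutes with $\partial/\partial t$. For $i\ne1$, the trace of $1/t_i$ is zero because $t^2+h_i$ is not a square in $K_0(t)$. We obtain $S\in K_0(t)$ with $\partial S/\partial t=tS+b_1$. Comparing pole orders shows that $S$ is a polynomial. Comparing degrees then gives $S=0$, which contradicts $b_1\ne0$. ∎

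### 3.2 Regimes Along a Curve

We first verify the hypotheses of Proposition 1 along lines $x(z)=x^0+zv$ in $A$.

**Proposition 2.** *Let $\vartheta$ be a non-elliptical model. The following hold along almost every line in $A$.*

*(a) The $t_i^2$ are distinct and nonconstant, and $\Phi_1,\dots,\Phi_m$ are linearly independent over $\mathbb R$.*

*(b) If no two $\Sigma^i$ are proportional, then no nontrivial integer combination of the $t_i^2$ is constant, and $q,\phi_1,\dots,\phi_m,\Phi_1,\dots,\Phi_{m-1}$ are algebraically independent over $K$.*

*Proof.* An identity among the $t_i$ on $A$ extends to $\mathbb R^n\setminus\{0\}$ by homogeneity and analyticity. Since $\alpha<1/2$,
$$t_i(x)+t_i(-x)=\frac{q(x)+q(-x)}{\sigma_i(x)}<0.$$
Hence $t_i\equiv-t_j$ is impossible, while $t_i\equiv t_j$ forces $\sigma_i\equiv\sigma_j$, then $\nu_i\equiv\nu_j$, and so $i=j$. If all the $t_i$ were constant, they would be negative, and the odd and even parts of $q=\nu_i+t_i\sigma_i$ would show that $\vartheta$ is elliptical. So along almost every line, the $t_i^2$ are distinct and at least one is nonconstant.

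Along a line, $\mathrm d\nu_i=\mathrm d\sigma_i=0$ and $\mathrm dt_i=\mathrm dq/\sigma_i$. Therefore, whenever $\sum_ic_i\Phi_i$ is constant,
$$\sum_ic_i\eta_i=-\Big(\sum_ic_i\phi_i/\sigma_i\Big)\mathrm dq.\tag{5}$$
For $c=\rho$, the left side is nonzero by Proposition 1(a). Hence $\mathrm dq\neq0$, and every $t_i$ is nonconstant. If $\sum_ic_i\Phi_i=0$, then (5) and Proposition 1(a) show that $c$ is a multiple of $\rho$. Since $\sum_i\rho_i\Phi_i\ne0$, we get $c=0$. This proves (a).

For (b), suppose $\sum_ik_it_i^2$ is constant. Since $q$ is transcendental over $K$, the coefficient $\sum_ik_i/\sigma_i^2$ of $q^2$ vanishes. On almost every line, the $\sigma_i^2$ are pairwise non-proportional real quadratics without real roots. No two of them share a root, so all $k_i=0$. By Proposition 1(b), the $2m$ forms $\omega_i,\eta_i$ are independent. They lie in the span of the differentials of the $2m$ listed functions, and (D1) completes the proof. ∎

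The next result compares two models along an arbitrary analytic curve.

**Proposition 3.** *Suppose that $F=\tilde F$ and $\nabla F=\nabla\tilde F$ along an analytic curve in $A$ on which the conclusion of Proposition 2(a) holds for $\vartheta$. Then each $t_i^2$ equals some $\tilde t_j^2$ along the curve, so $\tilde m\ge m$. If $\tilde m=m$, then after relabeling we have $\tilde\alpha=\alpha$ and $\tilde\rho=\rho$, and also $\tilde t_i=t_i$ and $\tilde\sigma_i=\sigma_i$ along the curve.*

*Proof.* We apply $\mathrm d$ to (1). Using $\sum_i\rho_i\,\mathrm d\Phi_i=0$, $q-\nu_i=\sigma_it_i$ and (3), we get
$$\mathrm dF-\sum_{l=1}^n\frac{\partial F}{\partial x_l}\,\mathrm dx_l=\sum_i\beta_i\sigma_i(\mathrm d\phi_i+t_i\,\mathrm d\Phi_i)=\sum_i\beta_i\sigma_i(\phi_i\omega_i+t_i\eta_i).$$
The left side is the same for the two models. We apply Proposition 1(a) to the nonconstant germs among the $t_i$ and $\tilde t_j$, taken up to sign. This yields
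$$\beta_i\sigma_i=\sum_{j:\ \tilde t_j^2=t_i^2}\tilde\beta_j\tilde\sigma_j,\qquad i=1,\dots,m.\tag{6}$$
The left side is positive, which proves the first claim.

If $\tilde m=m$, we may assume $\tilde t_i=\epsilon_it_i$ with $\epsilon_i=\pm1$. Then $\sum_i\epsilon_i\tilde\rho_i\Phi_i$ is constant, hence a constant multiple of $\sum_i\rho_i\Phi_i$. By linear independence, all the $\epsilon_i$ are equal and $\tilde\rho=\rho$. Negative signs would give $\tilde\alpha=1-\alpha>1/2$. So the signs are positive and $\tilde\alpha=\alpha$, and (6) gives $\tilde\sigma_i=\sigma_i$. ∎

## 4 Recovering the Model from a Continuum of Portfolios

### 4.1 An Open Set of Portfolios

**Proposition 4.** *Let $\vartheta$ be non-elliptical, and let $\tilde\vartheta$ be a model with any level and any number of regimes. If $\nabla_AF=\nabla_A\tilde F$ on a subset of $A$ of positive measure, then the two models are equivalent.*

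*Proof.* By analyticity, $F-\tilde F$ is constant on $A$. After replacing $\tilde\vartheta$ by an equivalent model, we have $F=\tilde F$ on $A$, and homogeneity gives $\nabla F=\nabla\tilde F$. Along almost every line, Propositions 2 and 3 show that $\tilde m\ge m$ and that some $\tilde t_j$ is nonconstant. Thus, $\tilde\vartheta$ is non-elliptical as well, and $\tilde m=m$ by symmetry.

Proposition 3 now gives $\tilde\alpha=\alpha$ and $\tilde\rho=\rho$, together with $\tilde\sigma_i=\sigma_i$ and $\tilde\nu_i-\nu_i=\tilde q-q$ on the line. By (1), $\tilde q-q=F-\tilde F=0$. On almost every line, distinct pairs $(\mu,\Sigma)$ occurring in the two models have distinct restrictions $(\nu,\sigma)$. Hence the regimes coincide. ∎

By Section 2.2, every elliptical model is a true exception. We note that the level $\alpha=1/2$ must also be excluded. At that level, regimes with a common mean give $F=-\mu^Tx+2\phi(0)\sum_i\rho_i\sigma_i$, which depends on $\rho_i$ and $\Sigma^i$ only through $\rho_i^2\Sigma^i$.

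### 4.2 An Arc of the Efficient Frontier

Let $\bar\mu=\sum_i\rho_i\mu^i$. A portfolio is *efficient* if it maximizes $s\bar\mu^Tx-F(x)$ over $\Delta_n$ for some $s\ge0$. An *arc* is the curve of maximizers $x(s)$ over an open interval on which $x(s)>0$. If short sales are allowed, the same proof applies without this positivity requirement.

**Proposition 5.** *Let $m\ge2$. For almost every model $\vartheta$ with $m$ regimes, the following holds for each of its arcs. Suppose that $\tilde\vartheta$ has at most $m$ regimes, and that the portfolios on the arc are efficient under $\tilde\vartheta$ with the same expected returns and CVaRs as under $\vartheta$. Then $\tilde\vartheta=\vartheta$.*

*Proof.* *Step 1: Two generic conditions.* For each pair $i\ne j$, there is a basis $v_1,\dots,v_n$ that is orthonormal for $\Sigma^i$ and orthogonal for $\Sigma^j$. We require that the numbers $\kappa_k=v_k^T\Sigma^jv_k$ be distinct and that $e^Tv_k\neq0$ for all $k$. Equivalently, $(\Sigma^i)^{-1}e$ is a cyclic vector of $(\Sigma^i)^{-1}\Sigma^j$, which fails only on a proper algebraic subset. In particular, no two covariance matrices are proportional.

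We also require that no nontrivial integer combination of the $t_i^2$ be constant along an arc. To see that this is generic, fix $\alpha$ and the law of $r-\bar\mu$, and let $\bar\mu$ vary. This affects neither the $t_i$ nor $F^0=F+\bar\mu^Tx$. By (3), $g=\nabla_AF^0$ is an analytic diffeomorphism from $A$ onto a connected open set $U\subseteq e^\perp$. Since $F^0$ is positive and homogeneous, it attains its minimum on $A$, so $0\in U$. On an arc we have $g(x(s))=(1+s)b$, where $b$ is the projection of $\bar\mu$ onto $e^\perp$.

For a nonzero integer vector $k$, the function $h=\sum_ik_it_i^2\circ g^{-1}$ is nonconstant by Proposition 2(b). Its radial derivative $u^T\nabla h(u)$ is therefore not identically zero, since otherwise $h$ would be constant near $0$. By Fubini's theorem, for almost every $b$, $h$ is constant on no segment of the ray through $b$. There are countably many $k$, so the requirement holds for almost every $\bar\mu$.

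*Step 2: Algebraic independence along the arc.* We take $z=s$ and write $\Sigma(a)=\sum_ia_i\Sigma^i$. Solving $\nabla F=s\bar\mu+\lambda e$ and $e^Tx=1$ with the help of (3) gives
$$x=x^0(a)+P(a)\Big(\alpha s\bar\mu+\sum_i\rho_i\Phi_i\mu^i\Big),\tag{7}$$
where
$$x^0(a)=\frac{\Sigma(a)^{-1}e}{e^T\Sigma(a)^{-1}e},\qquad P(a)=\big(I-x^0(a)e^T\big)\Sigma(a)^{-1}.$$
Hence all the $\sigma_i,t_i,\phi_i,\Phi_i$ are algebraic over $K(q,a_1,\dots,a_m,\Phi_1,\dots,\Phi_{m-1})$. By Proposition 1(b) and (D1), these $2m$ generators are algebraically independent over $K=\mathbb C(s)$. With (1), this shows that $\Phi_1,\dots,\Phi_m$ are linearly independent over $\mathbb R$.

It also shows that a rational identity in $s,a,\Phi_1,\dots,\Phi_{m-1}$ that holds along the arc holds identically. Such an identity can be split by degree in $a$, and we note that $x^0(a)$ has degree $0$ while $P(a)$ has degree $-1$. We will specialize to $a_i=1$, $a_j=\tau$ and all other entries zero, where
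$$\Sigma(a)^{-1}e=\sum_k\frac{e^Tv_k}{1+\tau\kappa_k}\,v_k.\tag{8}$$

*Step 3: The gradients agree.* Let $\delta$ be the difference of the two mean vectors, so that $\delta^Tx(s)=0$. The part of degree $0$ gives $\delta^T\Sigma(a)^{-1}e=0$. The residues in (8) then give $\delta^Tv_k=0$ for all $k$, so $\delta=0$.

Efficiency under $\tilde\vartheta$ now gives $\nabla\tilde F(x(s))=\tilde s\bar\mu+\tilde\lambda e$ for some $\tilde s,\tilde\lambda$ depending on $s$. Differentiating $F(x(s))=\tilde F(x(s))$ yields $(s-\tilde s)\bar\mu^Tx'=0$. As $b\neq0$, we have $x'\neq0$ and $\bar\mu^Tx'=x'^T\nabla^2F\,x'>0$. Thus $\tilde s=s$, and Euler's identity $x^T\nabla F=F$ gives $\tilde\lambda=\lambda$.

*Step 4: The parameters agree.* By Proposition 3, the two models have the same $m$, $\alpha$ and $\rho$, and the same $a_i$ and $\Phi_i$ along the arc. With $D^i=\Sigma^i-\tilde\Sigma^i$, equation (3) gives
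$$\sum_ia_iD^ix=\sum_i\rho_i\Phi_i(\mu^i-\tilde\mu^i).\tag{9}$$
We substitute (7), take the part of degree $1$ in $a$, and use (8) to obtain
$$\sum_k\frac{e^Tv_k}{1+\tau\kappa_k}\,(D^i+\tau D^j)v_k=0.$$
The residues give $D^jv_k=\kappa_kD^iv_k$. As both matrices are symmetric and the $\kappa_k$ are distinct, $v_l^TD^iv_k=0$ for $l\ne k$. Setting $\tau=0$ and multiplying by $v_l^T$ gives $v_l^TD^iv_l=0$ as well. Hence every $D^i$ is zero. By (9) and the linear independence of the $\Phi_i$, we conclude that $\tilde\mu^i=\mu^i$. ∎

We note the contrast with Section 2.2. Under a normal distribution, an arc is a line segment. Under a generic mixture of two normals, Step 3 shows that every arc spans $\mathbb R^n$.

## 5 Recovering the Model from Finitely Many Portfolios

Let $m\ge2$ and $\ell=n-1$. We parametrize models by $(\beta_i,\mu^i,\Sigma^i)$, where $\beta>0$ and $\sum_i\beta_i=1/\alpha>2$, and we normalize $e^T\mu^1=0$. We now allow regimes to coincide, so that models with fewer regimes are included. The parameters form a convex open set $\Theta$ of dimension
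$$p=m\binom{n+2}{2}-1=\frac{m\ell(\ell+5)}{2}+3m-1.$$
Observations at $x^1,\dots,x^N$ reveal $G(\vartheta)=(\nabla_AF(x^k))_{k\le N}\in\mathbb R^{N\ell}$.

General identification arguments such as that of Sontag (2002) count one equation per experiment, and would need on the order of $p$ observations. We show that nearly all $\ell$ equations in each observation count. As in the interpolation theory of Alexander and Hirschowitz (1995), we bound a generic rank by moving the points into special position.

### 5.1 The Rank of the Observation Map

We start with a fact from linear algebra.

**Proposition 6.** *There are $N_0\le m(\ell+1)/2+2$ pairs $(w,u)\in\mathbb R^m\times\mathbb R^\ell$ with $\sum_iw_i=1$ that have the following property. If symmetric $\ell\times\ell$ matrices $D^1,\dots,D^m$ satisfy $\sum_iw_iD^iu=0$ for every pair, then they all vanish.*

*Proof.* We can ignore the normalization of $w$, since the property survives small perturbations and rescaling. We split the matrices into groups of two, with one group of three if $m$ is odd.

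For two matrices, $\ell+1$ pairs suffice. The pairs $((1,k),e_k)$, $k\le\ell$, give $D^1e_k=-kD^2e_k$, so both matrices are diagonal by symmetry. The pair $((0,1),e)$ then forces both to vanish.

For three matrices, we use at most $3\lceil\ell/2\rceil+2$ pairs. If $\ell$ is odd, the three pairs $(e_i,e_\ell)$ remove the last row and column. We split the remaining coordinates into blocks of size two. For each block, we take three generic pairs with $u$ supported on that block, and we add two generic pairs with $u$ unrestricted. Each of the finitely many rank conditions below holds generically once it holds for one choice.

Consider the $2\times2$ submatrices $B^1,B^2,B^3$ indexed by two different blocks. They satisfy three equations $\sum_iw_iB^iu=0$ and three equations $u^T\sum_iw_iB^i=0$. Let $z_1,z_2,z_3\in\mathbb R^2$ be pairwise independent, with indices taken modulo 3. Choosing $(e_i,z_i)$ in the first three equations gives $B^i=b_i(z_i^\perp)^T$. Choosing $(e_i+e_{i+1},z_i)$ in the others gives $z_i^Tb_i=z_i^Tb_{i+1}=0$. Thus, all $b_i=0$ and the matrices are block diagonal.

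Each diagonal block is now subject to five generic pairs. These suffice, since three pairs can remove $D^1$ and $D^2$ by the previous case, and two can remove $D^3$. ∎

**Proposition 7.** *Let $J=\lceil(m-1)/\ell\rceil$ and $N_1=N_0+2m+3J+2$. For almost every $(\vartheta,x^1,\dots,x^{N_1})\in\Theta\times A^{N_1}$, the Jacobian of $G$ has rank $p$.*

*Proof.* By analyticity, one example suffices. Take affine coordinates $y\in\mathbb R^\ell$ on $A$ with origin $e/n$, any level $\alpha$, and
$$\rho_i=1/m,\qquad \sigma_i^2=1+i\|y\|^2,\qquad \nu_i=v_i^Ty,\qquad v_i=(i,i^2,\dots,i^\ell).$$
Proposition 2(b) applies to this model, and any set of at most $\ell+1$ of the $v_i$ is affinely independent.

*Step 1: Linearization.* We drop the normalization $e^T\mu^1=0$ for now. By (2), the derivative of $F$ in a direction $(\dot\beta_i,\dot\mu^i,\dot\Sigma^i)$ is
$$f=\sum_i\Big(\frac{\phi_i}{\sigma_i}Q_i+\Phi_i\Lambda_i\Big),\qquad Q_i=x^T\Big(\dot\beta_i\Sigma^i+\frac{\beta_i}{2}\dot\Sigma^i\Big)x,\qquad \Lambda_i=\dot\beta_i(q-\nu_i)-\beta_i\,x^T\dot\mu^i.$$
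Directions correspond bijectively to choices of polynomials $Q_i(y)$ of degree at most two and affine functions $\Lambda_i(y,q)$. By Proposition 2(b), $f$ is constant only if all $Q_i=0$ and $\Lambda_i=c\rho_i$ for a constant $c$. These are the directions that add a common multiple of $e$ to the means, and the normalization removes them.

It is therefore enough to find $N_1-1$ points at which the equations $\nabla_yf=0$ leave a solution space of dimension at most two. One more point then removes any nonconstant solution.

*Step 2: Freeing the variables.* We have
$$\nabla q=\frac{\sum_ia_i(\nabla\nu_i+t_i\nabla\sigma_i)}{\sum_ia_i},\qquad \nabla t_i=\frac{\nabla q-\nabla\nu_i-t_i\nabla\sigma_i}{\sigma_i}.$$
So $(\sum_ia_i)\nabla_yf$ is a polynomial in $y,\sigma_i^{\pm1},q,\phi_i,\Phi_i$, and it is homogeneous in $(\phi,\Phi)$.

Suppose that a minor of our linear system vanishes for all choices of the points. Let one point move along a line as in Proposition 2(b). By algebraic independence and the density of such lines, the minor still vanishes if the values $(q,\phi,\Phi)$ at that point are replaced by any real numbers with $\sum_i\rho_i\Phi_i=\alpha$. Homogeneity removes this last restriction. We repeat the argument for each point in turn. Thus, when bounding the generic rank from below, we may choose $(y,q,\phi,\Phi)$ freely at every point. We may also pass to limits, since this cannot increase the rank.

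*Step 3: A limiting system.* For $\varepsilon>0$, we write the unknowns as
$$Q_i=c_i+g_i^Ty+\frac{1}{2\varepsilon}y^TD^iy,\qquad \Lambda_i=\lambda_i+\delta_i^Ty+\gamma_iq.$$
At each point, we take $y=\varepsilon u$ and $\phi=\zeta w$ with $\sum_iw_i=1$, and put $\bar v=\sum_iw_iv_i$. As $\varepsilon\to0$, the equation $\nabla_yf=0$ becomes
$$\sum_i\Phi_i(\delta_i+\gamma_i\bar v)+\zeta\sum_iw_i\Big[g_i+D^iu+\big(\lambda_i+(\gamma_i-c_i)q\big)(\bar v-v_i)\Big]=0.\tag{10}$$
The value $\zeta=0$ is allowed as a further limit. Partition $\{1,\dots,m-1\}$ into $J$ sets $S$ of size at most $\ell$. We make the following choices, in which unspecified variables are zero.

1. For each $i$, take $w=\Phi=e_i$. These $m$ points give $\delta_i=-\gamma_iv_i$.
2. For each $S$, take $w=e_m$ and $\Phi=\sum_{i\in S}e_i$. Then $\sum_{i\in S}\gamma_i(v_m-v_i)=0$, so $\gamma_i=0$ for $i<m$. The choice $w=e_1$, $\Phi=e_m$ gives $\gamma_m=0$. After these $J+1$ points, all $\gamma_i$ and $\delta_i$ vanish.
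3. For each $i$, take $\zeta=1$ and $w=e_i$. These $m$ points give $g_i=0$.
4. For each $S$ and each $q\in\{0,1\}$, take $\zeta=1$ and $w$ uniform on $S\cup\{m\}$. By affine independence, $\lambda_i-c_iq$ is constant on $S\cup\{m\}$. After these $2J$ points, all $\lambda_i$ are equal and all $c_i$ are equal.
5. Since $\sum_iw_i(\bar v-v_i)=0$, equation (10) with $\zeta=1$ now reads $\sum_iw_iD^iu=0$. The $N_0$ pairs of Proposition 6 give $D^i=0$.

We have used $N_1-1$ points, and only the common values of $\lambda_i$ and $c_i$ remain free. ∎

### 5.2 The Number of Observations

**Proposition 8.** *Let $m\ge2$, and consider the observations that a model $\vartheta\in\Theta$ generates at positive portfolios $x^1,\dots,x^N$.*

*(a) Suppose $N<p/(n-1)$. For any choice of the portfolios and almost every $\vartheta$, a continuum of pairwise inequivalent models with $m$ regimes explains the observations.*

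*(b) Suppose $N\ge p/(n-1)+7$. For almost every $(\vartheta,x^1,\dots,x^N)$, every model with at most $m$ regimes that explains the observations is equivalent to $\vartheta$.*

*Proof.* (a) Near almost every $\vartheta$, the regimes are distinct and the analytic map $G$ has constant rank, which is at most $N\ell<p$. So the fiber through $\vartheta$ contains a curve. Each equivalence class meets this curve in finitely many points.

(b) Since $J\le(m-2)/\ell+1$, we have
$$N_1\le\frac{m(\ell+5)}{2}+\frac{3m-6}{\ell}+7<\frac p\ell+7,$$
and so $N\ge N_1+1$. Let $G$ be the map given by the first $N_1$ portfolios, and let $C\subset\Theta$ be the set where its rank is less than $p$. By Proposition 7, $C$ is null for almost every choice of these portfolios.

By the area formula, $G(C)$ has zero $p$-dimensional Hausdorff measure. As $G$ is locally bi-Lipschitz outside $C$, the set $G^{-1}(G(C))$ is null. For every $\vartheta$ outside this set, the fiber $G^{-1}(G(\vartheta))$ consists of isolated points, so it is countable.

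Almost every $\vartheta$ is non-elliptical. By Proposition 4, each model in its fiber that is not equivalent to $\vartheta$ satisfies $\nabla_A\tilde F=\nabla_AF$ only on a null subset of $A$. Almost every $x^{N_1+1}$ avoids all these countably many sets. The exceptional set of tuples $(\vartheta,x^1,\dots,x^N)$ is $\sigma$-compact, hence measurable, and Fubini's theorem shows that it is null. ∎

We note that for $m=2$ we may take $N_0=n$, so $n+10$ observations suffice while $n+4$ do not. The two-regime model of Kocuk and Cornuéjols has 11 sectors and $p=155$. For models of this size, the required number of portfolios lies between 16 and 21.

## 6 Conclusion

We studied the exact inverse CVaR minimization problem under a mixture of normals. Optimal portfolios determine the risk level and the return distribution, up to a common additive constant, precisely when the mixture is not elliptical. For a generic mixture, one arc of the efficient frontier or about $mn/2$ observations are enough.

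These results concern exact data from a single optimizer, and Propositions 5 and 8 assume a bound on the number of regimes. We do not give an efficient recovery algorithm or a bound on the sensitivity to noise, which may be large when a regime contributes little to the tail. The best additive constant in Proposition 8 also remains open.
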